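# Sharp Conductance and Mixing Time Bounds for Matching Problems with Global Utility Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Metropolis chain of Moothedath, Chaporkar and Belur on the matchings of size $m$ in the complete bipartite graph $K_{m,n}$, where $3\le m\le n$. The utility is arbitrary, except that the Gibbs weights differ by a factor of at most $\alpha$. We show that the worst-case mixing time is
$$\Theta\Big(\alpha m\ln\frac{m\ln(e\min\{n,\alpha\})}{\epsilon}\Big),$$
uniformly in $m$, $n$, $\alpha$ and $\epsilon\le1/4$. For fixed $\epsilon$ it equals $(2+o(1))\alpha m\ln m$ when $m$, $\alpha$ and $n/m$ tend to infinity and $\ln\ln n=o(\ln m)$. We also show that the conductance is at least $1/(2(1+\alpha)m)$ when $n\ge(1+1/\alpha)m$. This value is attained when $n=(1+\alpha)m$.

## I. Introduction

Job scheduling, graph colouring and multiple knapsack can each be written as the search for a best matching in a complete bipartite graph [1]. In these problems the utility of a matching is not a sum over its edges. A natural approach is to sample from a Gibbs distribution by running a local Markov chain. This paper determines how long that chain must run.

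Let the two sides of the graph be $V_1=\{1,\dots,m\}$ and $V_2=\{1,\dots,n\}$, with $3\le m\le n$, and put $k=n-m$. Let $\mathcal N$ be the set of matchings that cover $V_1$, and write $M(y)$ for the partner of $y\in V_1$. A utility $U:\mathcal N\to\mathbb R$ and a parameter $\beta>0$ define
$$w(M)=e^{\beta(U(M)-U_{\min})},\qquad \pi(M)=\frac{w(M)}{\sum_{M'}w(M')}.$$
We assume only that $e^{\beta(U_{\max}-U_{\min})}\le\alpha$. Up to scaling, then, $w$ is an arbitrary function from $\mathcal N$ to $[1,\alpha]$.

Using the canonical paths method of Jerrum and Sinclair [2], Moothedath, Chaporkar and Belur [1] bounded the conductance and the mixing time of their chain by
$$\Phi\ge\frac1{4\alpha^3mn},\qquad \tau_\epsilon\le32m^2n^2\alpha^6\big(\ln\alpha+m\ln n+\ln\epsilon^{-1}\big).$$

Known tools already give more. For constant $U$, the chain is comparable to a projection of the random transposition walk [3]. The spectral gap of that walk and the order of its modified log-Sobolev constant are known [4]–[6]; see also [7, Lemma 1]. The perturbation argument of Holley and Stroock [8] then gives
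$$\Phi\ge\frac1{4\alpha m},\qquad \tau_\epsilon=O\Big(\alpha m\ln\frac{m\ln n+\ln\alpha}{\epsilon}\Big),\tag{1}$$
the second bound being for continuous time. We regard (1) as the state of the art for arbitrary utilities. Other recent bounds for Gibbs distributions on permutations, such as [9], assume a Lipschitz energy and a high temperature.

Our contributions are as follows.

- We determine the worst-case mixing time up to absolute constants, for all $m$, $n$, $\alpha$ and $\epsilon\le1/4$. The bound (1) contains $\ln\ln\max\{n,\alpha\}$. We replace the maximum by the minimum, and show that every remaining term is necessary, including the iterated logarithm.
- When $n$ and $\alpha$ are polynomial in $m$, our lower bounds show that (1) has the right order. If $\alpha$ and $n/m$ also tend to infinity, we find the leading constant.
- For $n\ge(1+1/\alpha)m$, we raise the conductance bound to $1/(2(1+\alpha)m)$ and give instances attaining it. This range contains the applications above, where $n$ is a multiple of $m$ and at least $2m$.

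Section II describes the chain. Section III proves a covariance inequality and an entropy inequality. Section IV contains the main results, and Section V concludes. The slowly mixing utilities are constructed in the Appendix.

## II. The Randomized Method

### A. The Algorithm

For $y\in V_1$ and $z\in V_2$, let $M^{y,z}$ be obtained from $M$ by interchanging $M(y)$ and $z$ in $V_2$. If $z$ is unmatched, we call this move a *shift*. If $z$ is matched to a vertex other than $y$, we call it a *swap*.

In each step, the chain draws $y$ and $z$ uniformly. It then moves from $M$ to $M^{y,z}$ with probability $\frac12\min\{1,w(M^{y,z})/w(M)\}$. This is Algorithm 1 of [1], with the laziness factor $1/2$ used in its analysis. Let $K(M,M')$ equal $1/(mn)$ for a shift, $2/(mn)$ for a swap, and zero for other distinct pairs. The transition matrix $P$ satisfies
$$w(M)P(M,M')=\tfrac12K(M,M')\min\{w(M),w(M')\},\qquad M\ne M'.\tag{2}$$

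**Remark.** The algorithm can propose a swap in two ways, while the formula for $P$ in [1] counts it once. Theorems IV.2 and IV.3 hold under either convention, with the same proofs. The conductance changes by a factor of at most two.

### B. Preliminary Results

By (2), the chain is reversible with respect to $\pi$. We use three further facts.

- **(F1)** $w(M)P(M,M')\ge1/(2mn)$ for neighbouring matchings, and $w(M)P(M,M)\ge1/2$.
- **(F2)** Any two matchings are joined by at most $m$ moves, since the partners of $1,\dots,m$ can be corrected in turn.
- **(F3)** A proposal changes the partner of a given vertex with probability at most $1/m+1/n$, since that vertex or its partner must be drawn.

## III. Tools for Rapid Mixing

Let $d(t)=\max_M\|P^t(M,\cdot)-\pi\|_{TV}$ and $\tau_\epsilon=\min\{t:d(t)\le\epsilon\}$. Write $\tau^*_\epsilon$ for the supremum of $\tau_\epsilon$ over all $w:\mathcal N\to[1,\alpha]$. Let $\mu$ be the uniform distribution on $\mathcal N$.

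### A. Conductance

The conductance is
$$\Phi=\min_{0<\pi(S)\le1/2}\ \frac1{\pi(S)}\sum_{M\in S,\,M'\notin S}\pi(M)P(M,M').$$
We bound it through a covariance inequality. The proof uses induction by conditioning, in the style of Lu and Yau [10]. It also uses the known symmetry of the association scheme on injections (see [11]), which we verify directly.

For a function $\phi$ on pairs of neighbouring matchings, put
$$A(\phi)=\mathbb E_\mu\sum_{M'\text{ a shift of }M}\phi(M,M'),\qquad B(\phi)=\mathbb E_\mu\sum_{M'\text{ a swap of }M}\phi(M,M').$$

**Lemma III.1.** *Let $1\le m\le n$, $f:\mathcal N\to[0,1]$, $g:\mathcal N\to\mathbb R$ and $\lambda\ge0$. Put $\phi=|f(M)-f(M')|$ and $\psi=(|g(M)-g(M')|-\lambda)_+$. Then*
$$2\,\mathrm{Cov}_\mu(f,g)\le\frac\lambda n\big(A(\phi)+2B(\phi)\big)+\frac{A(\psi)+B(\psi)}{k+1}.$$

*Proof.* The case $n=1$ is trivial. We use induction on $m$ with $k$ fixed. Let $f_y(a)=\mathbb E[f\mid M(y)=a]$, and define $g_y$ similarly. For each $y\in V_1$,
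$$\mathrm{Cov}(f,g)=\mathbb E\,\mathrm{Cov}(f,g\mid M(y))+\mathrm{Cov}(f_y,g_y).$$
Fixing $M(y)$ leaves an instance of size $(m-1,n-1)$. A shift preserves $m-1$ partners and a swap preserves $m-2$. The induction hypothesis therefore gives
$$2\sum_y\mathbb E\,\mathrm{Cov}(f,g\mid M(y))\le\lambda\frac{(m-1)A(\phi)+2(m-2)B(\phi)}{n-1}+\frac{(m-1)A(\psi)+(m-2)B(\psi)}{k+1}.\tag{3}$$
For $m=1$ both sides vanish, so the argument also covers the base case.

For $a\ne b$ in $V_2$, define
$$Xf(y,a,b)=\mathbb E\big[(f(M)-f(M^{y,b}))\mathbf 1\{b\text{ unmatched}\}\mid M(y)=a\big].$$
Define $Yf$ in the same way with $b$ matched. These two events have conditional probabilities $x=k/(n-1)$ and $1-x$. We have $f_y(a)-f_y(b)=Xf+Yf$. With $\langle F,G\rangle=n^{-2}\sum_{y,\,a\ne b}FG$, it follows that
$$2\sum_y\mathrm{Cov}(f_y,g_y)=\langle Xf+Yf,\,Xg+Yg\rangle.$$

We claim that $\langle Xf,Yg\rangle=\langle Yf,Xg\rangle$. The left side is a bilinear form in $(f,g)$, invariant under relabelling $V_1$ and $V_2$. It is therefore symmetric if any two matchings can be exchanged by a relabelling. The union of two matchings consists of common edges, alternating cycles, and alternating paths with both ends in $V_2$. Reflecting each cycle through a vertex and reversing each path gives such a relabelling. Hence
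$$2\sum_y\mathrm{Cov}(f_y,g_y)=\langle Xf,Xg\rangle+2\langle Yf,Xg\rangle+\langle Yf,Yg\rangle.\tag{4}$$

Write each product in (4) as an expectation over two independent matchings. Apply the inequality $uv\le\lambda|u|+(|v|-\lambda)_+$, valid for $|u|\le1$. This gives
$$\begin{aligned}
n\langle Xf,Xg\rangle&\le\lambda xA(\phi)+xA(\psi),\\
n\langle Yf,Xg\rangle&\le2\lambda xB(\phi)+(1-x)A(\psi),\\
n\langle Yf,Yg\rangle&\le2\lambda(1-x)B(\phi)+2(1-x)B(\psi).
\end{aligned}$$
Now add (3) and (4). The coefficients of $\lambda A(\phi)$ and $\lambda B(\phi)$ are
$$\frac{m-1}{n-1}+\frac xn=\frac mn,\qquad \frac{2(m-2)}{n-1}+\frac{2+2x}n=\frac{2m}n-\frac2{n(n-1)}.$$
The contribution of (4) to the coefficient of $A(\psi)$ is $(2-x)/n$. This is at most $1/(k+1)$, because
$$n(n-1)-(k+1)(k+2m-2)=(m-1)(m-2)\ge0.$$
Its contribution to the coefficient of $B(\psi)$ is $2(1-x)/n\le2/(k+1)$. Both total coefficients are thus at most $m/(k+1)$. Dividing by $m$ proves the lemma. ∎

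### B. Relative Entropy

Write $D(\nu\|\pi)=\sum_M\nu(M)\ln(\nu(M)/\pi(M))$, and put
$$\Lambda=2\alpha m\min\Big\{2,\frac n{k+1}\Big\}\le4\alpha m.$$
A modified log-Sobolev inequality need not give comparable contraction in one discrete step [12], so we prove such a contraction directly. We use the chain rule on permutations, which Morris [13] also uses to analyse shuffles. We then apply a discrete-time form of the Holley–Stroock comparison; see [14] for comparisons of this kind.

**Lemma III.2.** *Every distribution $\nu$ on $\mathcal N$ satisfies $D(\nu P\|\pi)\le(1-1/\Lambda)D(\nu\|\pi)$.*

*Proof.* Define an auxiliary kernel $R$ as follows. Choose a uniform ordering $y_1,\dots,y_m$ of $V_1$ and a uniform index $r$. Choose $z$ uniformly outside $\{M(y_1),\dots,M(y_{r-1})\}$, and move to $M^{y_r,z}$. This kernel is symmetric.

Fix the ordering. The chain rule gives $D(\nu\|\mu)=\sum_jh_j$, where $h_j$ is the conditional relative entropy of $M(y_j)$ given the earlier partners. The step with index $r$ preserves $h_1,\dots,h_{r-1}$ and makes $h_r$ zero.

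This step does not increase $\sum_{j>r}h_j$. Indeed, condition on the earlier partners and on $z$. The new law of the later partners is a mixture, over the old value of $M(y_r)$, of bijective images of their old conditional laws. The mixture weights do not depend on $z$, so convexity gives the assertion. Averaging over $r$ and over the ordering gives
$$D(\nu R\|\mu)\le(1-1/m)D(\nu\|\mu).\tag{5}$$

A swap occurs under $R$ only when the earlier of its two vertices is selected. So each off-diagonal entry of $R$ is at most $1/(m(k+1))$. By (F1), for all $M,M'$,
$$w(M)P(M,M')\ge\frac{k+1}{2n}R(M,M').\tag{6}$$

For $n\le2m$ we use a second kernel. Add $k$ vertices to $V_1$ and match them uniformly to the unmatched vertices of $V_2$. This preserves relative entropy with respect to the uniform law. Apply the kernel $R$ of the enlarged instance, and then delete the new vertices. By (5) and data processing, the resulting kernel $R'$ contracts relative entropy by the factor $1-1/n$.

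The enlarged kernel holds with probability at least $1/n$, and it applies all transpositions of $V_2$ with equal probability. So $R'$ is symmetric, with off-diagonal entries at most $2/n^2$. Since $n\le2m$, (F1) gives
$$w(M)P(M,M')\ge\frac n{4m}R'(M,M').\tag{7}$$

It remains to transfer the contraction to $P$. Let $\Psi(u,s)=u\ln(u/s)-u+s\ge0$. For positive weights $v$ and a function $f\ge0$, put
$$\mathrm{Ent}_vf=\inf_{s>0}\sum_Mv(M)\Psi(f(M),s).$$
The infimum is attained at the weighted mean of $f$. Hence any kernel $T$ reversible for $v$ satisfies
$$\mathrm{Ent}_vf-\mathrm{Ent}_v(Tf)=\sum_M\inf_{s>0}\sum_{M'}v(M)T(M,M')\Psi(f(M'),s).$$
The right side is increasing and homogeneous in the entries $v(M)T(M,M')$. Also $\mathrm{Ent}_wf\le\alpha\,\mathrm{Ent}_1f$, and $(k+1)/n\ge1/2$ when $n>2m$. Thus (5)–(7) give
$$\mathrm{Ent}_wf-\mathrm{Ent}_w(Pf)\ge\max\Big\{\frac{k+1}{2mn},\frac1{4m}\Big\}\mathrm{Ent}_1f\ge\frac{\mathrm{Ent}_wf}\Lambda.$$
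Taking $f=\nu/\pi$, so that $Pf=\nu P/\pi$, proves the lemma. ∎

## IV. Main Result

The first theorem concerns the conductance.

**Theorem IV.1.** *For every $w:\mathcal N\to[1,\alpha]$,*
$$\Phi\ge\frac1{2m\max\{1+\alpha,\ n/(k+1)\}}.$$
*In particular, $\Phi\ge1/(2(1+\alpha)m)$ if $n\ge(1+1/\alpha)m$. If $n=(1+\alpha)m$, some utility attains equality. For all $m,n,\alpha$, the least possible conductance lies between $1/(4\alpha m)$ and $2/(\alpha m)$.*

The next theorem gives the order of the worst-case mixing time. Put
$$q=\min\{n,\alpha\},\qquad \mathcal L=\ln\frac{m\ln(eq)}\epsilon.$$

**Theorem IV.2.** *There is an absolute constant $c>0$ such that, for all $3\le m\le n$, $\alpha\ge1$ and $0<\epsilon\le1/4$,*
$$c\,\alpha m\mathcal L\le\tau^*_\epsilon\le20\,\alpha m\mathcal L.$$

Thus the mixing time is polynomial in $n$ for every admissible utility if and only if $\alpha$ is polynomially bounded. For fixed $m$, $\alpha$ and $\epsilon$, it stays bounded as $n\to\infty$. The last theorem identifies the leading constant.

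**Theorem IV.3.** *Fix $\epsilon\in(0,1)$. Suppose that $m$, $\alpha$ and $n/m$ tend to infinity and that $\ln\ln n=o(\ln m)$. Then*
$$\tau^*_\epsilon=(2+o(1))\,\alpha m\ln m.$$

We need the following standard facts. The first is Pinsker's inequality. For the others, see [15, Chapters 9, 12 and 13].

**Proposition IV.4.**

*(a) $\|\nu-\pi\|_{TV}^2\le D(\nu\|\pi)/2$.*

*(b) The second eigenvalue $\lambda_2$ of a lazy reversible chain satisfies $1-\lambda_2\le2\Phi$ and $d(t)\ge\lambda_2^t/2$.*

*(c) Give the edges the electrical conductances $w(M)P(M,M')$. Let $M\in L\subsetneq\mathcal N$, and let $\mathcal R$ be the effective resistance from $M$ to $L^c$. Starting from $M$, the expected number of visits to $M$ before leaving $L$ is $w(M)\mathcal R$.*

By Lemma III.2 and part (a), a distribution with relative entropy at most $D$ comes within $\epsilon/2$ of $\pi$ in
$$\lceil\Lambda\ln(2D/\epsilon^2)\rceil\tag{8}$$
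steps. The next lemma uses an initial phase to remove either $\alpha$ or $n$ from $D$.

**Lemma IV.5.** *Let $0<\epsilon<1$.*

*(a) $\tau_\epsilon\le\alpha m\log_2(4/\epsilon)+\lceil\Lambda\ln(8m\epsilon^{-2}\ln n)\rceil$.*

*(b) If $n\ge2m$ and $t_0=\lceil4\alpha m\ln(2m/\epsilon)\rceil$, then $\tau_\epsilon\le t_0+\lceil\Lambda\ln(4m\epsilon^{-2}\ln t_0)\rceil$.*

*Proof.* (a) Let $L=\{M:w(M)<w_{\max}/(4mn|\mathcal N|)\}$. Let $G(M,M')$ be the expected number of visits to $M'$ before leaving $L$, starting from $M\in L$. Reversibility and Proposition IV.4(c) give
$$G(M,M')=\frac{w(M')}{w(M)}G(M',M)\le\frac{w(M')}{w(M)}G(M,M)=w(M')\mathcal R.$$
By (F1) and (F2), $\mathcal R\le2m^2n$. Summing over $M'\in L$ shows that the expected exit time is at most $\alpha m/2$.

From any start, the chain therefore leaves $L$ within $\lfloor\alpha m\rfloor$ steps with probability at least $1/2$. So it leaves within $\alpha m\log_2(4/\epsilon)$ steps with probability at least $1-\epsilon/2$.

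Every $M'\notin L$ has $\pi(M')\ge1/(4mn|\mathcal N|^2)\ge n^{-4m}$. Apply the strong Markov property at the exit time, and use (8) with $D=4m\ln n$.

(b) In each step, a matched vertex of $V_2$ becomes unmatched with probability at least $k/(2\alpha mn)\ge1/(4\alpha m)$. Let $E$ be the event that every initially matched vertex is unmatched at some time up to $t_0$. Then $\Pr(E)\ge1-\epsilon/2$.

On $E$, each vertex of $V_2$ that is matched at time $t_0$ is one of the $t_0$ independent uniform draws $z$. A given set of $m$ vertices appears among these draws with probability at most $(t_0/n)^m$. Hence the law $\nu$ at time $t_0$, conditioned on $E$, satisfies $\nu(M)\le2(t_0/n)^m$. Since $\pi(M)\ge1/(\alpha n^m)$,
$$D(\nu\|\pi)\le\ln(2\alpha t_0^m)\le2m\ln t_0.$$
Now use (8). ∎

The lower bounds come from the next two lemmas, which are proved in the Appendix.

**Lemma IV.6.**

*(a) Some utility has $\Phi\le2/(\alpha m)$ and $\tau_\epsilon\ge\frac{\alpha m}{20}\ln\frac1\epsilon$ for all $\epsilon\le1/4$.*

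*(b) $\tau^*_{1/4}\ge\frac{\alpha m}8\ln\frac m{16}$.*

*(c) If an integer $J\ge2$ satisfies $2\cdot7^{J-1}\ln(400J)\le\ln q$, then $\tau^*_{1/4}\ge\alpha m(J-1)/8$.*

**Lemma IV.7.** *Fix $\epsilon\in(0,1)$. If $m$, $\alpha$ and $n/m$ tend to infinity, then $\tau^*_\epsilon\ge(2-o(1))\alpha m\ln m$.*

*Proof of Theorem IV.1.* Fix $S$ with $0<\pi(S)\le1/2$. Put $f=\mathbf 1_S$, $p=\mu(S)$ and $w_S=\mathbb E_\mu[w\mathbf 1_S]$, so that $w_S\le w_{S^c}$. For $v=1$ and $v=w$, define
$$Q_v=\sum_{M\in S,\,M'\notin S}\mu(M)K(M,M')\min\{v(M),v(M')\}.$$
The ratio in the definition of $\Phi$ equals $Q_w/(2w_S)$. In Lemma III.1 we have $A(\phi)+2B(\phi)=2mnQ_1$. The choice $g=f$, $\lambda=1$ gives
$$p(1-p)\le mQ_1.\tag{9}$$

Next take $g=(w-1)(2f-1)$ and $\lambda=\alpha-1$. Then $\psi=0$ on edges that do not cross the cut. On edges that cross it, $\psi\le\min\{w(M),w(M')\}-1$. The lemma gives
$$\mathrm{Cov}_\mu(f,g)\le(\alpha-1)mQ_1+\frac{mn}{k+1}(Q_w-Q_1).$$
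On the other hand,
$$\mathrm{Cov}_\mu(f,g)=(1-p)w_S+pw_{S^c}-2p(1-p)\ge w_S-2mQ_1.$$
Since $Q_w\ge Q_1$, we obtain
$$w_S\le m\Big[(1+\alpha)Q_1+\frac n{k+1}(Q_w-Q_1)\Big]\le m\max\Big\{1+\alpha,\frac n{k+1}\Big\}Q_w.$$
This is the first bound. If $n\ge(1+1/\alpha)m$, then $k\ge n/(1+\alpha)$, so the maximum is $1+\alpha$.

Suppose that $n=(1+\alpha)m$. Let $S$ consist of the matchings that cover vertex $1$ of $V_2$. Put $w=\alpha$ on $S$ and $w=1$ elsewhere. Then $\pi(S)=1/2$, and every state outside $S$ moves into $S$ with probability $1/(2n)$. So equality holds.

Finally, (9) gives $w_S\le(1-p)w_S+pw_{S^c}\le2\alpha p(1-p)\le2\alpha mQ_w$. This recovers the bound $\Phi\ge1/(4\alpha m)$ in (1). Lemma IV.6(a) supplies the upper bound. ∎

*Proof of Theorem IV.2.* Put $x=m/\epsilon\ge12$, so that $e^{\mathcal L}=x\ln(eq)$.

Suppose first that $n\le\alpha$ or $n<2m$. Then $\ln n\le m\ln(eq)$, so $8m\epsilon^{-2}\ln n\le e^{3\mathcal L}$. Also $\log_2(4/\epsilon)\le2\mathcal L$. Lemma IV.5(a) gives $\tau_\epsilon\le14\alpha m\mathcal L+1$.

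Otherwise $q=\alpha$ and $n\ge2m$. We have $t_0\le6\alpha m\mathcal L$ and $t_0\le\alpha x^2$. Therefore
$$4m\epsilon^{-2}\ln t_0\le\tfrac83x^2\ln x\,\ln(e\alpha)\le e^{3\mathcal L}.$$
Lemma IV.5(b) gives $\tau_\epsilon\le18\alpha m\mathcal L+1$. The upper bound follows in both cases.

For the lower bound, put $\rho=\tau^*_\epsilon/(\alpha m)$. Since $\ln7<2$, the value $J=\lfloor\frac12\ln\ln q\rfloor$ is allowed in Lemma IV.6(c) once $q$ exceeds an absolute constant. The three parts of that lemma then show that $\ln(1/\epsilon)$, $\ln m$ and $\ln\ln(eq)$ are each $O(1+\rho)$. Part (a) also gives $\rho\ge(\ln4)/20$. Hence $\mathcal L=O(\rho)$. ∎

*Proof of Theorem IV.3.* Since $n/m\to\infty$, we have $\Lambda=(2+o(1))\alpha m$. Lemma IV.5(a) gives the upper bound, and Lemma IV.7 gives the lower bound. ∎

## V. Conclusion

We determined the order of the worst-case mixing time and conductance of the chain in [1]. The mixing time depends on $n$ only through $\ln\ln\min\{n,\alpha\}$, and this dependence cannot be removed. We also obtained a conductance bound that is attained exactly, and the leading constant of the mixing time in the regime of Theorem IV.3. The leading constant remains open outside that regime, in particular when $\alpha$ or $n/m$ is bounded.

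## Appendix A. Construction of Slowly Mixing Utilities

Ding and Peres [16] used changes of weights to steer a walk through slow regions. Hermon [17] used such changes to produce an iterated logarithm in uniform mixing times. In those works the graph is built for the purpose. Here the graph is given, and only the utility can be chosen.

We use the following accounting twice. Suppose that $h(M)$ counts the vertices $y$ whose partner lies in a prescribed set depending on $y$. Award $1/h(M)$ to any step from $M$ that lowers $h$ and goes from weight $\alpha$ to weight $1$. By (F3), the conditional expected reward in each step is at most
$$\frac{1+m/n}{2\alpha m}.\tag{10}$$

*Proof of Lemma IV.6(a).* Put $w=\alpha$ on the two sets $\{M(1)=1,M(2)=2\}$ and $\{M(1)=2,M(2)=3\}$, and $w=1$ elsewhere. No move joins these sets. By (F3), each is left with probability at most $2/(\alpha m)$ per step. One of them has stationary mass at most $1/2$, so $\Phi\le2/(\alpha m)$.

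The trace of $P$ is at least $|\mathcal N|/2$, and $|\mathcal N|\ge6$. Hence $\lambda_2\ge2/5$. Proposition IV.4(b) gives $\ln(1/\lambda_2)\le(1-\lambda_2)/\lambda_2\le10/(\alpha m)$, and then
$$\tau_\epsilon\ge\frac{\alpha m}{10}\ln\frac1{2\epsilon}\ge\frac{\alpha m}{20}\ln\frac1\epsilon.\qquad∎$$

*Proof of Lemma IV.6(b).* Assume $m>16$. Let $\ell$ be the largest even integer at most $\sqrt m/2$, and let $h(M)=|\{y\le\ell:M(y)\le\ell\}|$. A move changes $h$ by at most one. Put $w=\alpha$ when $h$ is even and $w=1$ otherwise. Then $\pi(h=0)\ge\mu(h=0)\ge1-\ell^2/n\ge3/4$.

Start with $h=\ell$. Before reaching $h=0$, the chain earns at least
$$\frac12+\frac14+\dots+\frac1\ell\ge\frac12\ln\Big(\frac\ell2+1\Big)\ge\frac14\ln\frac m{16}.$$
It reaches $h=0$ by time $\tau_{1/4}$ with probability at least $1/2$. By (10), its expected reward up to that time is at most $\tau_{1/4}/(\alpha m)$. The bound follows. ∎

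*Proof of Lemma IV.6(c).* We build a sequence of traps, with intermediate weights that lead the chain from each trap to the next.

Put $\delta=(400J)^{-2}$ and $p_j=\delta^{7^{j-1}}$ for $1\le j\le J$. The hypothesis says that $p_J\ge1/q$. Also $\sum_jp_j\le2\delta$. Choose disjoint sets $Z_1,\dots,Z_J\subset V_2$ with
$$|Z_j|=\lceil np_j\rceil+2\le4np_j.$$
The remaining set $Z_0$ satisfies $|Z_0|-2\ge n/2$. Vertices of $Z_j$ have *type* $j$. The *pattern* of $M$ lists the types of $M(1),M(2),M(3)$ in decreasing order.

For $2\le j\le J$, put $r_j=1/p_{j-1}$ and assign the following weights.

| Pattern | $(j,j,j)$ | $(j,j,0)$ | $(j,0,0)$ | $(j,j-1,0)$ | $(j,j-1,j-1)$ | $(j-1,j-1,j-1)$ |
|---|---|---|---|---|---|---|
| Weight | $\alpha$ | $1$ | $r_j^2$ | $r_j^4$ | $r_j^6$ | $\alpha$ |

All other patterns have weight $1$. These weights are admissible, since $r_j^6\le1/p_j\le\alpha$. Reading the table from left to right for $j=J,\dots,2$ gives a *route* from $(J,J,J)$ to $(1,1,1)$. Call a change of pattern *correct* if it advances one place along the route, and *wrong* otherwise.

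Fix a matching $M$ on the route, with largest type $j\ge2$. Every move that changes its pattern has the form $M^{y,z}$, with $y\le3$ and $z\notin\{M(1),M(2),M(3)\}$. Define the *flow* of a move to be $m\,w(M)P(M,M')$. It lies between $1/(2n)$ and $1/n$ times $\min\{w(M),w(M')\}$.

Introducing a type $i>j$ leads to weight at most $r_i^6$. The total flow of all such moves is at most $\sum_{i>j}12p_ir_i^6\le24\delta$. For the other moves there are two cases.

- At $(j,j,j)$ and $(j,j,0)$, every other change of pattern has smaller endpoint weight $1$. The correct flow is at least $1/4$. Every wrong change introduces a nonzero type, so the total wrong flow is at most $48\delta$.
- At the pattern of weight $r_j^{2u}$, where $u=1,2,3$, the correct flow is at least $\frac12p_{j-1}r_j^{2u}=\frac12r_j^{2u-1}$. A wrong change that introduces no type above $j$ leads to weight at most $r_j^{2/7}$, $r_j^2$ and $r_j^4$, respectively. So the total wrong flow is at most $3r_j^{2u-3/2}+24\delta\le4r_j^{2u-3/2}$.

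In both cases, a change of pattern is wrong with conditional probability at most $8\sqrt\delta$, uniformly in $M$. From pattern $(J,J,J)$, the chain therefore follows the whole route with probability at least $1-40J\sqrt\delta=9/10$.

Let $F$ be the set of matchings whose pattern contains a type at least $2$. Then $\mu(F)\le24\delta^7$. The pattern $(1,1,1)$ has weight $\alpha$ and uniform mass at least $\delta^3$. Hence $\pi(F)\le24\delta^4\le1/10$.

At time $t=\tau_{1/4}$, the chain is thus outside $F$ with probability at least $0.65$. So with probability at least $1/2$ it has completed the route by then. Doing so requires $J-1$ exits from patterns $(j,j,j)$ with $j\ge2$.

The total flow out of such a pattern is at most $3+24\delta\le4$. The expected number of these exits by time $t$ is therefore at most $4t/(\alpha m)$. It follows that $4t/(\alpha m)\ge(J-1)/2$. ∎

## Appendix B. A Utility Attaining the Leading Constant

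The construction in Lemma IV.6(b) slows only every second decrease of $h$. We now slow almost every decrease. We first describe the mechanism on a small state space, and then realize it on matchings.

Fix an integer $s\ge2$ and put $\eta=1/(50s^2)$. Let $\theta$ be the product distribution on vectors $\xi\in\{0,\dots,s\}^2\times\{0,1,2\}$ given by
$$\theta(\xi_1=j)=\theta(\xi_2=j)\propto\eta^j,\qquad \theta(\xi_3=1)=\theta(\xi_3=2)=\eta.$$
We call $\xi_1$ and $\xi_2$ the *counters*. For $1\le i\le s$, let $e_i\in\{1,2\}$ have the parity of $i$, and put
$$T_i=(i,i,0),\qquad C_i=\{\xi:\xi_1,\xi_2\ge i\},\qquad H_i=\{T_i\}\cup\{\xi\in C_i:\xi_3=e_i\}.$$
Also put $H_0=\emptyset$ and $H_{s+1}=\{\xi:\xi_3=e_s\}$.

Consider a continuous-time chain on pairs $(i,\xi)$, where $i\in\{0,\dots,s+1\}$ is the *phase*. A pair has weight $W$ if $\xi\in H_i$, and weight $1$ otherwise. The following proposals are accepted by the Metropolis rule, until phase $0$ is reached:

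- lower the phase by one, at rate $1$;
- redraw a counter from its marginal, at rate $\eta$ for each counter;
- redraw $\xi_3$ from its marginal, at rate $\eta^{-2}$.

A run is *successful* if each phase $i=s,\dots,1$ ends at $\xi=T_i$.

**Lemma B.1.** *There is $W=W(s)$ such that, from any state of phase $s+1$, the run is successful with probability at least $1-1/(2s)$.*

*Proof.* We let $W\to\infty$. In phase $s+1$, the chain enters $H_{s+1}$ at rate $1/\eta$. It does so before the phase ends with probability at least $1-\eta$. Once it is there, the moves within $H_{s+1}$ and the phase decrease at $(s,s,e_s)$ have rates independent of $W$. All other moves have rates $O(1/W)$. So it then starts phase $s$ in $H_s$ with probability $1-o(1)$.

Now let $1\le i\le s$. For $\xi\in C_i\setminus H_i$, let $a(\xi)$ be the rate of entering $H_i$ by redrawing $\xi_3$. This rate depends only on the counters and is at least $1/\eta$. Starting from $\xi$, the probability that the phase or a counter changes before this entry is at most
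$$\frac{1+2\eta}{a(\xi)}\le\frac2{a(\xi)}\le2\eta.\tag{11}$$

The set $H_i$ is connected and is disjoint from $H_{i-1}$. So all exits from it, including phase decreases, have rates $O(1/W)$. By the ergodic theorem for the chain inside $H_i$, the exit move has a limiting law that does not depend on the entry point. This law gives a move from $\xi$ a mass proportional to $\theta(\xi)$ times its proposal rate. The masses are as follows.

- The phase decrease at $T_i$ has mass $\theta(T_i)$.
- The other phase decreases have mass $\theta(H_i\setminus\{T_i\})$. Count these as failures.
- Exits by a change of counter have mass at most $2\eta\,\theta(C_i)$. Count these as failures too.
- Exits to $\xi\in C_i\setminus H_i$ by redrawing $\xi_3$ have mass $\theta(\xi)a(\xi)$, by reversibility. Count such an exit as a failure if the phase or a counter changes before the return to $H_i$. By (11), this contributes at most $2\theta(\xi)$.

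We have $\theta(T_i)\ge(1-4\eta)\theta(C_i)$. Hence the probability that a failure precedes the phase decrease at $T_i$ is at most
$$\frac{2\theta(C_i\setminus\{T_i\})+2\eta\,\theta(C_i)}{\theta(T_i)}+o(1)\le\frac{10\eta}{1-4\eta}+o(1)\le11\eta+o(1).$$
For $i\ge2$, the next phase then starts at $T_i\in C_{i-1}\setminus H_{i-1}$, where (11) applies again. The total failure probability is at most $13s\eta+o(1)$, which is less than $1/(2s)$ for large $W$. ∎

*Proof of Lemma IV.7.* Fix $s$ and $W$ as above, and assume $\alpha>W$. Constants below may depend on $s$.

*The utility.* Let $\ell$ be the largest integer at most $m/\ln m$ that is congruent to $s+1$ modulo $s+2$. Define the *level*
$$h(M)=|\{y\le\ell:M(y)=y\}|,$$
and call the vertices counted here *fixed*. Write $h=b+i$, where $b$ is a multiple of $s+2$ and $0\le i\le s+1$. The levels sharing a value of $b$ form a *round*.

For each $b>0$, choose three disjoint blocks in $\{\ell+1,\dots,m\}$, of sizes $\lceil\eta b\rceil$, $\lceil\eta b\rceil$ and $\eta^{-2}b$. They fit because $\ell=o(m)$. The marginals of $\theta$ are rational. So for some fixed integer $N_0$, each marginal is the image of the uniform distribution on $\mathbb Z/N_0\mathbb Z$ under some map. Define $\xi(M)$ by applying these three maps to the sums $\sum_yM(y)\bmod N_0$ over the three blocks of the current round. Call $(h,\xi)$ the *label* of $M$.

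Put $w=\alpha$ throughout the round $b=0$. For $b>0$, put
$$w(M)=\begin{cases}\alpha&\text{if }1\le i\le s\text{ and }\xi=T_i,\\ W&\text{for all other }\xi\in H_i,\\ 1&\text{otherwise.}\end{cases}$$
Then $\pi(h=0)\ge\mu(h=0)\ge1-\ell/n\to1$.

*One round.* Consider a round with $b\ge\ln m$. No move from it joins two states of weight $\alpha$ with different labels. Indeed, such states in different rounds are at least three levels apart. Such states in the same round differ in $h$, $\xi_1$ and $\xi_2$, which depend on three disjoint sets of vertices. But a move changes at most two partners.

So on every move that changes the label, $\min\{w(M),w(M')\}\le W$. This minimum is unchanged if $\alpha$ is replaced by $W$.

We now measure the factors $K/2$ in (2) in units of $b/(2m)$. The following estimates are uniform over these rounds and over their states with $i\ge1$.

- Shifts of fixed vertices total $1+o(1)$ units. They lower $h$ by one and preserve $\xi$.
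- Shifts in the three blocks total $\eta+o(1)$, $\eta+o(1)$ and $\eta^{-2}+o(1)$ units. Since $m/n\to0$, the new block sum is within $o(1)$ of uniform modulo $N_0$.
- Any other change of label either creates a fixed vertex, or is a swap involving a fixed vertex or a block vertex. These moves total $O(m/n)=o(1)$ units.

The factor $1/w(M)$ in (2) cancels when we condition on a change of label. Thus the law of the next label is within $o(1)$ of the jump law of the small chain, uniformly in the current matching. The small chain has a fixed finite state space and stops after finitely many jumps almost surely. By Lemma B.1, a round entered at its top level is therefore successful with probability at least $1-1/(2s)-o(1)$.

Start from the matching $M(y)=y$. On its first entry to a lower round, the chain can miss the top level only by swapping two fixed vertices at level $b+s+2$. That level has weight $1$. Such a swap is only $O(b/n)=o(1)$ times as likely there as a shift of a fixed vertex. So for large $m$, the first passage through each round with $b\ge\ln m$ is successful with probability at least $1-1/s$.

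*The total time.* A successful round earns at least $s/(b+s)$, all before the first visit to $h=0$. The sum of these amounts over the rounds with $b\ge\ln m$ is
$$\Sigma=\Big(\frac s{s+2}+o(1)\Big)\ln m.$$
The expected amount lost in unsuccessful rounds is at most $\Sigma/s$. By Markov's inequality, with probability at least $1-s^{-1/2}$ the chain earns at least $(1-s^{-1/2})\Sigma$ before it reaches $h=0$.

Fix $\zeta\in(0,1)$ and put $t=\lfloor2(1-\zeta)\alpha m\ln m\rfloor$. By (10), the conditional expected rewards up to time $t$ sum to at most $(1-\zeta+o(1))\ln m$. Each reward lies in $[0,1]$, so the associated martingale has variance $O(\ln m)$. By Chebyshev's inequality, the reward up to time $t$ is at most $(1-\zeta+o(1))\ln m$ with probability $1-o(1)$.

Choose $s$ at the outset so large that
$$(1-s^{-1/2})\frac s{s+2}>1-\zeta\qquad\text{and}\qquad 1-s^{-1/2}>\epsilon.$$
Then the chain reaches $h=0$ by time $t$ with probability at most $s^{-1/2}+o(1)$. Since $\pi(h=0)\to1$, we have $d(t)>\epsilon$ for large $m$. As $\zeta$ was arbitrary, the lemma follows. ∎
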